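\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,braket,hyperref}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sinc}{sinc}
\newcommand{\E}{\mathbb{E}}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\title{Hamiltonian ans\"atze have barren plateaus after many quenches,\\ not after long times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Variational circuits built from local Hamiltonian evolution can have large gradients when the evolution is short. Park and Killoran conjectured that their gradients remain inverse polynomial in the number of qubits $N$ even after arbitrarily long evolution. We prove this for local Hamiltonians with independent Gaussian couplings, for every initial state and every few-body observable whose gradient is not negligible at time zero. Some such hypothesis is necessary, and no assumption about thermalization is used. We then determine what does create a barren plateau. After $L\le N$ independent quenches applied to a product state, the variance of a normalized few-body cost function lies between $\exp[-\mathcal O(L\log N)]$ and $\exp[-\Omega(L/\log N)]$, up to a constant factor and however long the quenches last. The upper bound comes from a spectral gap for one quench that is independent of both system size and duration. Finally, we show that the Hamiltonian variational ansatz with repeated angles of size $\tau$ has a cost variance independent of $N$, on average over any short window of depths up to $e^{\Omega(1/\tau)}$.
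\end{abstract}

\section{Introduction}

A variational quantum algorithm needs a circuit that is both expressive and trainable. The two requirements often conflict, since sufficiently random circuits have exponentially flat cost landscapes, called \emph{barren plateaus}~\cite{mcclean}. For circuits of independent random gates, the flatness is controlled by the depth~\cite{cerezo,napp}. Many physically motivated ans\"atze have a different structure. The Hamiltonian variational ansatz (HVA)~\cite{wecker} and analog ans\"atze~\cite{analog} are built from Hamiltonian evolution, and they can run for a long time while changing their parameters only rarely.

Park and Killoran~\cite{pk} proved that the HVA keeps a large gradient when its total evolution time is $\mathcal O(1/N)$. Such circuits are not very expressive, so they also considered long times. Based on thermalization and numerics, they conjectured that evolution under a random local Hamiltonian has inverse polynomial gradients. Their reason was that the relevant dimension should be that of the \emph{vector space} of Hamiltonians, which is $\Theta(N)$, and not that of the Lie algebra it generates. Relying on this conjecture, they proposed a deep HVA with repeated parameters.

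Later guarantees do not reach this regime. Small-angle and warm-start bounds~\cite{zhang,mhiri} apply to patches that shrink as the depth or the evolution time grows. The Lie-algebraic variance formula~\cite{ragone,fontana} assumes that the circuit already forms a 2-design on its group. Long-time results based on many-body localization rest on phenomenology or numerics~\cite{pkh,cao}, and the growth of barren plateaus with the number of quenches has been studied numerically~\cite{analog}. The polynomial late-time scaling of out-of-time correlators in Ref.~\cite{hbz} assumes eigenstate thermalization.

The closest rigorous result is due to Cui et al.~\cite{cui}. They used energy conservation to show that a single evolution under a constant-local Hamiltonian cannot form an accurate 2-design; see also Ref.~\cite{global}. Their test averages over a random product input and a random measured Pauli string. We use the same conservation law. The conjecture, however, concerns a \emph{given} state and a \emph{given} observable, and conservation alone does not say which observable holds the energy at late times.

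In this paper, we prove the conjecture for the space of all local Hamiltonians on a lattice, and we complement it with a converse. For $L\le N$ quenches applied to any product state, we obtain
\begin{align}
 e^{-\kappa L\log N}\le \Var[C]\le K e^{-cL/\log N}, \label{eq:intro}
\end{align}
with constants that do not depend on the durations. Thus, up to logarithmic factors in the exponent, a quench of any length flattens the landscape as much as one layer of random gates. For one quench and a random product input, we also show that the gradient norm is $\Omega(1)$ with high probability at every fixed time. We then treat the repeated HVA itself, with shared parameters and angles that need not decrease with $N$.

Section~\ref{sec:prelim} defines the setting. Section~\ref{sec:lower} gives the lower bounds, and Sec.~\ref{sec:upper} gives the spectral gap and Eq.~\eqref{eq:intro}. The repeated HVA is studied in Sec.~\ref{sec:hva}, and open questions are collected in Sec.~\ref{sec:conclusion}. The longer proofs are in the appendices.

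\section{Preliminaries}\label{sec:prelim}

For a set $S$ of qubits and $\alpha\in\{x,y,z\}^S$, let $\sigma^S_\alpha$ be the corresponding Pauli string with support $S$. We fix a family $\mathcal S$ of nonempty sets of qubits such that
\begin{itemize}
\item[(C1)] each set has at most $k$ qubits, and each qubit lies in at least one and at most $D$ sets;
\item[(C2)] $\mathcal S$ contains all singletons and, for some ordering of the qubits, all pairs $\{i,i+1\}$.
\end{itemize}
Let $V$ be the real span of the strings $\sigma^S_\alpha$ with $S\in\mathcal S$, which we list as $P_1,\dots,P_m$. At most $d:=3^kD$ of them act on any one qubit, so $3N\le m\le dN$. The geometrically $k$-local Hamiltonians on a rectangular lattice of any fixed dimension, with $k\geq 2$, form such a space.

An ansatz with $L$ \emph{quenches} is
\begin{align}
 U=e^{-it_LH_L}\cdots e^{-it_1H_1},\qquad H_l=\sum_{a=1}^m h_{l,a}P_a .
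\end{align}
The couplings $h_{l,a}$ are independent standard Gaussians. Unless stated otherwise, the times $t_l$ are independent and uniform in $[0,T_l]$. The numbers $T_l\ge1$ are arbitrary and may grow with $N$ at any rate. Conjugation by single-qubit unitaries acts orthogonally on the couplings of each support, so it preserves the distribution of $H_l$.

The cost function is $C=\Tr[\rho_0U^\dagger OU]$. As in Ref.~\cite{pk}, we consider its derivative with respect to a gate $e^{-i\phi G}$ placed before $U$, at $\phi=0$:
\begin{align}
 \partial_GC=i\Tr\bigl[\rho_0[G,U^\dagger OU]\bigr].
\end{align}
Conjecture~1 of Ref.~\cite{pk} asserts that $\E[(\partial_GC)^2]=1/\mathrm{poly}(N)$ for $L=1$, any initial state, any $G\in V$ and any local $O$. It leaves the measure on $V$ unspecified. We use the law of $t_1H_1$, which follows the Gaussian couplings and the time average of that work.

Both $C$ and $\partial_GC$ have the form
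\begin{align}
 f_X=\Tr[XU^\dagger OU],
\end{align}
with $X=\rho_0$ and $X=i[\rho_0,G]$, respectively. We call $O$ a \emph{$w$-body observable} if
\begin{align}
 O=\sum_{1\le|S|\le w}\sum_\alpha o_{S,\alpha}\sigma^S_\alpha .
\end{align}
These supports need not belong to $\mathcal S$, and $O$ may be extensive. With $x_{S,\alpha}=\Tr[X\sigma^S_\alpha]$, we regard $x_S$ and $o_S$ as vectors in $(\mathbb R^3)^{\otimes S}$ and define
\begin{align}
 \mu(X,O)=\max_S|x_S|\,|o_S| ,
\end{align}
where $|\cdot|$ is the Euclidean norm.

We write $\tr=2^{-N}\Tr$, $\langle A,B\rangle=\tr[A^\dagger B]$ and $\|A\|_2^2=\langle A,A\rangle$, and $\|\cdot\|$ is the operator norm. In Secs.~\ref{sec:lower} and~\ref{sec:upper}, the positive constants $c,K,\kappa,N_0$ depend only on $k,D,w$ unless stated otherwise. Their values may change between statements.

\section{Gradients after arbitrarily long evolution}\label{sec:lower}

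\subsection{A single Pauli observable}

We begin with a case that shows the mechanism and gives explicit constants. For $T\ge1$, let $n=\lfloor T\rfloor$ and $\varphi(t)=(2/n)(1-t/n)$ on $[0,n]$. Since $\int\varphi^2=4/(3n)$ and $T\le2n$, the Cauchy--Schwarz inequality gives
\begin{align}
 \Bigl(\int_0^n\varphi(t)F(t)\,dt\Bigr)^2\le \frac3T\int_0^TF(t)^2\,dt \label{eq:weight}
\end{align}
for every real function $F$. We define two time averages,
\begin{align}
 \mathcal R_H(A)=\int_0^n\varphi(t)\,e^{itH}Ae^{-itH}dt,\qquad
 \mathcal A_H(A)=\frac1n\int_0^ne^{itH}Ae^{-itH}dt .
\end{align}
The autocorrelation function of a Hermitian $A$ is real and even, so $\langle A,\mathcal R_HA\rangle=\|\mathcal A_HA\|_2^2$. If $B$ commutes with $H$, then $\langle B,A\rangle=\langle B,\mathcal A_HA\rangle$. Hence
\begin{align}
 \langle A,\mathcal R_HA\rangle=\|\mathcal A_HA\|_2^2\ge\frac{|\langle B,A\rangle|^2}{\|B\|_2^2}. \label{eq:mazur}
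\end{align}
This is a finite-time form of Mazur's inequality~\cite{mazur,suzuki}. It concerns infinite temperature, but the symmetry of the ensemble transfers it to any initial state.

\begin{proposition}\label{prop:pauli}
Let $V$ be spanned by any $m$ distinct nonidentity Pauli strings, local or not, and let $O$ be one of them. For every Hermitian $X$, every $L$ and all $T_l\ge1$,
\begin{align}
 \E[f_X^2]\ge\frac{\Tr[XO]^2}{(3m^2)^L}.
\end{align}
\end{proposition}

\begin{proof}
Let $\Phi_l=\E[\mathcal R_{H_l}]$, defined with $T=T_l$. Conjugation by a Pauli string only changes signs of couplings, so it commutes with $\Phi_l$. Thus every Pauli string is an eigenoperator of $\Phi_l$. For $O=P_a$, Eq.~\eqref{eq:mazur} with $B=H_l$ shows that the eigenvalue is at least $\E[h_{l,a}^2/|h_l|^2]=1/m$. The average of $f_X$ over the couplings, and over the times with weights $\varphi$, is $\Tr[X\,\Phi_1\cdots\Phi_L(O)]$. Its modulus is at least $m^{-L}|\Tr[XO]|$. Jensen's inequality and $L$ applications of Eq.~\eqref{eq:weight} finish the proof.
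\end{proof}

\subsection{General states and observables}

For a general observable, the contributions of different Pauli strings may cancel. Moreover, a string outside $V$ has no overlap with the Hamiltonian. The next theorem covers both situations.

\begin{theorem}\label{thm:lower}
Let $V$ satisfy (C1) and (C2), and let $N\ge N_0$. For every Hermitian $X$, every $w$-body observable $O$, every $L\geq1$ and all $T_l\ge1$,
\begin{align}
 \Var[f_X]\ge\E_t\Var_h[f_X]\ge N^{-\kappa L}\,\mu(X,O)^2 .
\end{align}
Here $\Var_h$ is the variance over the couplings at fixed times.
\end{theorem}

The proof is in Appendix~\ref{app:lower}. It applies Eq.~\eqref{eq:mazur} to the conserved unitary $e^{iuH}$, and it excludes cancellations by isolating one irreducible representation of the single-qubit rotations. We make four remarks.

First, let $g_0=|\Tr[\rho_0[G,O]]|$ be the gradient at time zero. For $X=i[\rho_0,G]$ we have $g_0=|\sum_Sx_S\cdot o_S|\le(N+1)^w\mu(X,O)$. For one quench, it follows that
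\begin{align}
 \inf_{T_1\ge1}\E[(\partial_GC)^2]\ge \frac{g_0^2}{\mathrm{poly}(N)} .
\end{align}
This proves the conjecture whenever $g_0\ge1/\mathrm{poly}(N)$. The short-time theorem of Ref.~\cite{pk} assumes $g_0=\Theta(1)$. Our bound survives the limit $T_1\to\infty$, in which short times have zero weight.

Second, the conjecture is false without some hypothesis. For a Haar-random initial state and any fixed $U$, the mean of $(\partial_GC)^2$ is $\|[G,U^\dagger OU]\|_2^2/(2^N+1)\le4\|G\|^2\|O\|^22^{-N}$. Therefore, for any probability measure on $V$, most initial states have exponentially small gradients.

Third, for pure product states, $g_0$ need not be large. With $X=\rho_0$ we have $|x_S|=1$ for all $S$, so the theorem bounds the variance of \emph{every} few-body cost function. The Gaussian Poincar\'e inequality gives the same lower bound for $\E|\nabla_hC|^2$. Likewise, $\rho_0=\ket+\!\bra+^{\otimes N}$ and $G=\sum_iY_i$ give $|x_S|^2=4|S|$, so the conjectured bound holds for every few-body $O$ with coefficients of order one.

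Fourth, the numerics of Ref.~\cite{pk} use a translationally invariant space, which does not have the form above. That case is elementary. Suppose the space has a basis of $\mathcal O(1)$ operators of norm $\mathcal O(N)$, including $O$ and $G$, and that $g_0\geq1$. With inverse polynomial probability, $H$ is proportional to $O+\Delta$ with $\|\Delta\|\le g_0/(8\|G\|)$. Energy conservation then gives $\|U^\dagger OU-O\|\le2\|\Delta\|$, so $|\partial_GC|\ge g_0/2$ at all times.

\subsection{Typical parameters}

A second moment can be dominated by rare parameters, and the proof of Theorem~\ref{thm:lower} does use an event of inverse polynomial probability. If the ansatz starts with a layer of random single-qubit gates, we can make a statement about almost all parameters. It also needs no time average.

\begin{theorem}\label{thm:typical}
Assume only (C1), and let $O\in V$ satisfy $|o_S|\ge1$ for all $S\in\mathcal S$. Let the initial state be a product of independent Haar-random qubit states, and fix any times $t_1,\dots,t_L$. Let $\nabla C$ consist of the derivatives with respect to all couplings and the $3N$ derivatives $\partial_GC$ with $G$ a single-qubit Pauli operator. There is $K=K(k,D,L)$ such that, for every $0<\delta<1$, with probability at least $1-\delta$,
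\begin{align}
 |\nabla C|^2\ge(\delta/2)^{K}N^{1-L}.
\end{align}
\end{theorem}

The proof is in Appendix~\ref{app:typical}. An example is the Heisenberg Hamiltonian on a graph of bounded degree, with $\mathcal S$ the set of edges. For $L=1$ the bound depends on neither $N$ nor the time. It holds in particular at the late times at which generic local Hamiltonians produce volume-law entanglement and exponential circuit complexity~\cite{lee}. The directional derivatives used in the proof are expectation values of local operators in the output state, so the number of shots needed to measure them does not grow with time.

\section{Barren plateaus from repeated quenches}\label{sec:upper}

We now show that the deterioration with $L$ is real. Convergence to unitary designs is known for random circuits~\cite{bhh} and for rapidly fluctuating Hamiltonians~\cite{onorati}. Constructions with few quenches use nonlocal interactions or random-matrix statistics~\cite{nakata,zhou}. Here we need a bound for local Hamiltonians that is uniform in the duration.

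For one quench and an integer $s\geq1$, let $M_s=\E[U^{\otimes s}\otimes\overline U^{\otimes s}]$. Let $Q$ be the same average over the Haar measure, which is an orthogonal projector. Let $Q_{i,i+1}$ be the corresponding projector for a Haar-random gate on qubits $i,i+1$. Brand\~ao, Harrow and Horodecki~\cite{bhh} proved that
\begin{align}
 \sum_{i=1}^{N-1}(1-Q_{i,i+1})\ge\Delta_s(1-Q), \label{eq:bhh}
\end{align}
with $\Delta_s>0$ independent of $N$. We transfer this gap to a quench by a fourth-moment argument in the style of the Paley--Zygmund inequality.

\begin{proposition}[Spectral gap of a quench]\label{prop:gap}
Under (C1) and (C2), there is $\gamma=\gamma(s,k,D)>0$ such that $\|M_s-Q\|\le1-\gamma$ for all $N\geq2$ and all $T\ge1$.
\end{proposition}

\begin{proof}
We have $U^{\otimes s}\otimes\overline U^{\otimes s}=e^{-it\mathcal L}$ with $\mathcal L=\sum_ah_a\mathcal K_a$. Here $\mathcal K_a$ is the sum of $P_a$ over the first $s$ copies minus the sum of $\overline P_a$ over the last $s$. It is Hermitian, with $\|\mathcal K_a\|\le2s$ and $\mathcal K_aQ=0$. Put $\mathcal B=\E[\mathcal L^2]=\sum_a\mathcal K_a^2$.

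By (C2), all 15 Pauli strings on qubits $i,i+1$ belong to $V$. The sum of their $\mathcal K_a^2$ is a fixed matrix whose kernel is the range of $Q_{i,i+1}$, so it is at least a constant times $1-Q_{i,i+1}$. Each string occurs for at most two values of $i$. Equation~\eqref{eq:bhh} therefore gives $\mathcal B\ge\beta(1-Q)$ with $\beta=\beta(s)>0$.

Next we bound the fourth moment. For any vector $y$, Wick's theorem gives
\begin{align}
 \E|\mathcal L^2y|^2=|\mathcal By|^2+\sum_{a,b}\Bigl(|\mathcal K_a\mathcal K_by|^2+\langle\mathcal K_a\mathcal K_by,\mathcal K_b\mathcal K_ay\rangle\Bigr)
 \le|\mathcal By|^2+2\sum_{a,b}|\mathcal K_a\mathcal K_by|^2 .
\end{align}
Write $a\sim b$ if the supports of $P_a$ and $P_b$ meet. For each $a$, this holds for at most $kd$ indices $b$. For all other pairs, $|\mathcal K_a\mathcal K_by|^2=\langle\mathcal K_a^2y,\mathcal K_b^2y\rangle$. Hence
\begin{align}
 \sum_{a,b}|\mathcal K_a\mathcal K_by|^2
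 =|\mathcal By|^2+\sum_{a\sim b}\Bigl(|\mathcal K_a\mathcal K_by|^2-\langle\mathcal K_a^2y,\mathcal K_b^2y\rangle\Bigr)
 \le|\mathcal By|^2+8s^2kd\,\langle y,\mathcal By\rangle .
\end{align}
Thus $\E[\mathcal L^4]\le3\mathcal B^2+16s^2kd\,\mathcal B$.

Let $v$ be a unit vector with $Qv=0$, and let $y=\mathcal B^{-1}v$, with the inverse taken on $\ker Q$. Using $\omega^2=\min(1,|\omega|)\max(|\omega|,\omega^2)$ and the Cauchy--Schwarz inequality,
\begin{align}
 1=\bigl|\E\langle v,\mathcal L^2y\rangle\bigr|^2\le\E\langle v,\min(1,\mathcal L^2)v\rangle\;\E\langle y,(\mathcal L^2+\mathcal L^4)y\rangle .
\end{align}
The last factor is at most $K:=3+(1+16s^2kd)/\beta$. So $\E\langle v,\min(1,\mathcal L^2)v\rangle\ge1/K$.

Finally, $\mathcal L$ and $-\mathcal L$ have the same law. Therefore $M_s=\E[\sinc(T\mathcal L)]$, where $\sinc x=\sin x/x$. This operator is Hermitian and satisfies $M_sQ=Q$. For $T\ge1$ we have $|\sinc(T\omega)|\le1-\min(1,\omega^2)/7$. Hence $|\langle v,M_sv\rangle|\le1-1/(7K)$.
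\end{proof}

The usual conversion from a spectral gap to a variance bound loses a factor exponential in $N$. An interpolation between norms avoids this loss and gives our main result.

\begin{theorem}\label{thm:main}
Let $V$ satisfy (C1) and (C2), and let $N\ge N_0$. Let $\rho_0$ be any pure product state, and let $O$ be any $w$-body observable with $\sum_{S,\alpha}|o_{S,\alpha}|=1$. For every $L\ge1$ and all $T_l\ge1$,
\begin{align}
 e^{-\kappa L\log N}\le\Var[C]\le K\exp\Bigl(-\frac{c\min(L,N)}{\log N}\Bigr).
\end{align}
If $L\ge KN$, then $\Var[C]\le Ke^{-cN}$. Both upper bounds also hold for $\E[(\partial_GC)^2]$, for each Pauli string $G\in V$.
\end{theorem}

The proof is in Appendix~\ref{app:main}. The variance is inverse polynomial for a constant number of quenches, and smaller than any inverse polynomial for $L=\omega(\log^2N)$. For it to become exponentially small, $\Omega(N/\log N)$ quenches are necessary and $\mathcal O(N)$ are sufficient.

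The same count applies to designs. By Proposition~\ref{prop:gap} and the standard conversion of Ref.~\cite{bhh}, $\mathcal O(N+\log(1/\epsilon))$ quenches form an $\epsilon$-approximate $s$-design for each fixed $s$. Conversely, an $\epsilon$-approximate 2-design has $\E[C^2]\le\epsilon+2^{-N}$ for $O=Z_1$ and input $\ket{0\cdots0}$. Proposition~\ref{prop:pauli} then requires $(3m^2)^{-L}\le\epsilon+2^{-N}$. For $\epsilon=2^{-N}$, this determines the number of quenches up to a factor $\mathcal O(\log N)$.

\section{The HVA with repeated parameters}\label{sec:hva}

The ansatz proposed in Ref.~\cite{pk} differs from the one above in two ways. It is digital, so energy is only approximately conserved. Its parameters are also shared by all sites, so there is no local symmetry to average over. We treat it directly.

Let $H^{(1)},\dots,H^{(q)}$ be sums of terms acting on at most $k$ qubits. In each generator, the terms acting on any one qubit have total norm at most $J$. The target is $H=\sum_jc_jH^{(j)}$. Choosing signs and scale, we take $c_j\ge0$ and $\sum_jc_j=1$. A circuit of $p$ blocks is repeated $r$ times, and the cost is the energy per site:
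\begin{align}
 W(\theta)=\prod_{i=p}^1e^{-i\theta_{i,q}H^{(q)}}\cdots e^{-i\theta_{i,1}H^{(1)}},\qquad
 C_r(\theta)=\frac1N\bra{\psi_0}W^{-r}HW^r\ket{\psi_0}.
\end{align}
As usual for the HVA, $\ket{\psi_0}$ is a ground state of one of the generators. We call this generator $B$ and its ground energy $E_0$. We must exclude targets that leave this state at rest, so we assume the following.
\begin{itemize}
\item[(C3)] There is $\delta_0>0$ such that every state with $\langle B\rangle\le E_0+\delta_0N$ has $-\langle[H,[H,B]]\rangle\ge\delta_0N$.
\end{itemize}

For $B=-\sum_iX_i$, (C3) holds whenever the variance of $H$ in $\ket+^{\otimes N}$ is $\Omega(N)$. Indeed, in that state $-\langle[H,[H,B]]\rangle=2\langle H(B-E_0)H\rangle$ is at least four times the variance. An excitation density $\delta_0$ changes this expectation by only $\mathcal O(\sqrt{\delta_0}N)$. This covers the transverse-field Ising model and MaxCut on regular graphs of fixed degree.

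The condition also holds for the XYZ ring simulated in Ref.~\cite{pk}, where $B=\sum_iZ_iZ_{i+1}$ and $H=\sum_iY_iY_{i+1}$. There,
\[
 -[H,[H,B]]=-8B-8\sum_iY_{i-1}Y_iY_{i+1}Y_{i+2}Z_iZ_{i+1}.
\]
Each term of the last sum anticommutes with a bond of $B$, so the sum has expectation $\mathcal O(\sqrt{\delta_0}N)$. In all these examples the gradient vanishes at $\theta=0$, so the short-time theorem of Ref.~\cite{pk} does not apply.

\begin{theorem}\label{thm:hva}
Under (C3), there are $a,K,c>0$, depending only on $k,J,p,q,\delta_0$, with the following property. Let $\theta$ be uniform in $[0,\tau]^{pq}$ with $\tau\le a$, and let $I$ be a finite set of at least $K/\tau$ consecutive positive integers. If either $\max I\le e^{a/\tau}$ or $\tau\le a/N$, then
\begin{align}
 \frac1{|I|}\sum_{r\in I}\Var_\theta[C_r]\ge c,\qquad
 \frac1{|I|}\sum_{r\in I}\E_\theta|\nabla_\theta C_r|^2\ge\frac c{\tau^2}.
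\end{align}
\end{theorem}

The proof is in Appendix~\ref{app:hva}. It combines slow Floquet heating~\cite{mks,abanin} with the exchange of energy between driver and target, an idea used for quench-based optimization in Refs.~\cite{hastings,callison}. A window of $K/\tau$ repetitions spans only a constant evolution time. Angles of order $1/\log N$ suffice for any given polynomial depth, and angles below $a/N$ suffice for all depths.

\section{Conclusion}\label{sec:conclusion}

We proved that evolution under a random local Hamiltonian does not create a barren plateau, however long it lasts. Plateaus arise from changing the Hamiltonian, at a rate per quench that we determined up to logarithmic factors. For the repeated HVA, the cost variance stays constant for a time exponential in the inverse angle.

Several questions remain open. The exponent $\kappa$ is far from optimal, and we do not know whether the factor $1/\log N$ in the upper bound can be removed. Theorem~\ref{thm:lower} says nothing when $\mu=0$, as happens for a product state if $G$ and $O$ act on disjoint sets of qubits. When those sets are far apart, a lower bound would have to establish transport in a disordered system. Finally, our bounds concern initialization. They imply neither that training converges nor that the cost function is classically hard to estimate.

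\begin{thebibliography}{99}
\bibitem{mcclean} J.~R. McClean, S.~Boixo, V.~N. Smelyanskiy, R.~Babbush, and H.~Neven, Nat. Commun. \textbf{9}, 4812 (2018).
\bibitem{cerezo} M.~Cerezo, A.~Sone, T.~Volkoff, L.~Cincio, and P.~J. Coles, Nat. Commun. \textbf{12}, 1791 (2021).
\bibitem{napp} J.~Napp, arXiv:2203.06174.
\bibitem{wecker} D.~Wecker, M.~B. Hastings, and M.~Troyer, Phys. Rev. A \textbf{92}, 042303 (2015).
\bibitem{analog} K.~Srimahajariyapong, S.~Thanasilp, and T.~Chotibut, ``Connecting phases of matter to the flatness of the loss landscape in analog variational quantum algorithms'', arXiv:2506.13865.
\bibitem{pk} C.-Y. Park and N.~Killoran, ``Hamiltonian variational ansatz without barren plateaus'', Quantum \textbf{8}, 1239 (2024).
\bibitem{zhang} K.~Zhang, L.~Liu, M.-H. Hsieh, and D.~Tao, Adv. Neural Inf. Process. Syst. \textbf{35}, 18612 (2022).
\bibitem{mhiri} H.~Mhiri et al., ``A unifying account of warm start guarantees for patches of quantum landscapes'', arXiv:2502.07889.
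\bibitem{ragone} M.~Ragone et al., Nat. Commun. \textbf{15}, 7172 (2024).
\bibitem{fontana} E.~Fontana et al., Nat. Commun. \textbf{15}, 7171 (2024).
\bibitem{pkh} C.-Y. Park, M.~Kang, and J.~Huh, arXiv:2403.04844.
\bibitem{cao} C.~Cao, Y.~Zhou, S.~Tannu, N.~Shannon, and R.~Joynt, arXiv:2404.17560.
\bibitem{hbz} Y.~Huang, F.~G.~S.~L. Brand\~ao, and Y.-L. Zhang, Phys. Rev. Lett. \textbf{123}, 010601 (2019).
\bibitem{cui} L.~Cui, T.~Schuster, L.~Mao, H.-Y. Huang, and F.~Brand\~ao, ``Random unitaries from Hamiltonian dynamics'', arXiv:2510.08434.
\bibitem{global} ``Generating global randomness and hiding nonlocal magic with quantum dynamics on local subsystems'', arXiv:2612.37813.
\bibitem{mazur} P.~Mazur, Physica \textbf{43}, 533 (1969).
\bibitem{suzuki} M.~Suzuki, Physica \textbf{51}, 277 (1971).
\bibitem{bhh} F.~G.~S.~L. Brand\~ao, A.~W. Harrow, and M.~Horodecki, Commun. Math. Phys. \textbf{346}, 397 (2016).
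\bibitem{onorati} E.~Onorati et al., Commun. Math. Phys. \textbf{355}, 905 (2017).
\bibitem{nakata} Y.~Nakata, C.~Hirche, M.~Koashi, and A.~Winter, arXiv:1609.07021.
\bibitem{zhou} Y.-N. Zhou, R.~L\"owenberg, and J.~Sonner, arXiv:2511.13829.
\bibitem{mks} T.~Mori, T.~Kuwahara, and K.~Saito, Phys. Rev. Lett. \textbf{116}, 120401 (2016).
\bibitem{abanin} D.~Abanin, W.~De~Roeck, W.~W. Ho, and F.~Huveneers, Commun. Math. Phys. \textbf{354}, 809 (2017).
\bibitem{hastings} M.~B. Hastings, Quantum \textbf{3}, 201 (2019).
\bibitem{callison} A.~Callison et al., PRX Quantum \textbf{2}, 010338 (2021).
\bibitem{cw} A.~Carbery and J.~Wright, Math. Res. Lett. \textbf{8}, 233 (2001).
\bibitem{hl} A.~W. Harrow and R.~A. Low, Commun. Math. Phys. \textbf{291}, 257 (2009).
\end{thebibliography}

\appendix
\numberwithin{equation}{section}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

The proof has three steps. We first find an event on which a chosen set of qubits remembers one spin direction much better than the others. We then show that this anisotropy forces the cost to vary under single-qubit rotations of the Hamiltonian. The last step combines these facts.

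For $\alpha\in\{x,y,z\}^S$, let $\chi_\alpha=(-1/2)^{\#\{i:\alpha_i\ne z\}}$. We measure the anisotropy by
\begin{align}
 \Gamma_S(H)=\sum_\alpha\chi_\alpha\langle\sigma^S_\alpha,\mathcal R_H\sigma^S_\alpha\rangle .
\end{align}
We also write $Z_S=\prod_{i\in S}Z_i$ and $u=(2m)^{-1/2}$.

\subsection{An anisotropic memory at all times}

\begin{lemma}\label{lem:memory}
Let $N\ge N_0$ and $1\le s=|S|\le w$. There is an event $\mathcal E_S$ of probability at least $N^{-\kappa}$ on which, for every integer $n\ge1$,
\begin{align}
 \langle Z_S,\mathcal R_HZ_S\rangle\ge u^{2s}/4,\qquad\Gamma_S(H)\ge u^{2s}/8 .
\end{align}
\end{lemma}

\begin{proof}
Let $S=\{i_1,\dots,i_s\}$, $H_0=\sum_{j=1}^s\pi2^{j-1}Z_{i_j}$ and $\eta=(u/8)^s$. Write $H=H_0+\Delta+H_{\rm out}$, where $H_{\rm out}$ consists of the terms of $H$ that do not touch $S$. The event $\mathcal E_S$ imposes two independent conditions:
\begin{itemize}
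\item each of the at most $sd$ couplings touching $S$ is within $\eta/(sd)$ of its value in $H_0$;
\item $\|H_{\rm out}\|_2^2\le2m$.
\end{itemize}
The first has probability at least $(c\eta)^{sd}$ and implies $\|\Delta\|\le\eta$. The second has probability at least $1/2$ by Markov's inequality. Thus $\Pr[\mathcal E_S]\ge N^{-\kappa}$. Note that $\Delta$ cannot be dropped from the dynamics, since $n\eta$ may be arbitrarily large.

For the first bound, we apply Eq.~\eqref{eq:mazur} with $B=e^{iuH}$, which has $\|B\|_2=1$. The operators $H_0$ and $H_{\rm out}$ act on disjoint qubits, so
\begin{align}
 |\tr[Z_Se^{iuH}]|\ge|\tr e^{iuH_{\rm out}}|\prod_{j=1}^s|\sin(u\pi2^{j-1})|-u\eta .
\end{align}
We have $\mathrm{Re}\tr e^{iuH_{\rm out}}\ge1-u^2\|H_{\rm out}\|_2^2/2\ge1/2$. For $N\ge N_0$, the arguments of the sines are at most $\pi/2$, so each sine is at least $2u$. The right-hand side is therefore at least $(2u)^s/2-u\eta\ge u^s/2$.

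Now let $\alpha\ne(z,\dots,z)$. Then $\sigma^S_\alpha$ is a sum of at most $2^s$ operators $E$, with coefficients of modulus one. Each $E$ is a tensor product of factors $\ket0\!\bra1$, $\ket1\!\bra0$ and $Z$, not all equal to $Z$. It satisfies $[H_0,E]=\omega_0E$ with $\omega_0=\sum_j\epsilon_j\pi2^j$, where the $\epsilon_j\in\{0,\pm1\}$ are not all zero. Hence $\omega_0$ is a nonzero multiple of $2\pi$.

The map $\mathrm{ad}_H=[H,\cdot\,]$ is self-adjoint, and $\mathcal A_H=\psi(\mathrm{ad}_H)$ with $\psi(\omega)=(e^{i\omega n}-1)/(i\omega n)$. Since $e^{i\omega_0n}=1$,
\begin{align}
 |\psi(\omega)|\le\min\Bigl(1,\frac{|\omega-\omega_0|}{|\omega|}\Bigr)\le\frac{|\omega-\omega_0|}\pi .
\end{align}
The last step holds because either $|\omega|\ge\pi$ or $|\omega-\omega_0|\ge\pi$. By the spectral theorem,
\begin{align}
 \|\mathcal A_HE\|_2\le\|(\mathrm{ad}_H-\omega_0)E\|_2/\pi=\|[\Delta,E]\|_2/\pi\le\eta .
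\end{align}
Thus $0\le\langle\sigma^S_\alpha,\mathcal R_H\sigma^S_\alpha\rangle\le4^s\eta^2$. As $\sum_\alpha|\chi_\alpha|=2^s$, we conclude that $\Gamma_S\ge u^{2s}/4-8^s\eta^2\ge u^{2s}/8$.
\end{proof}

\subsection{Excluding cancellations}

For $g\in SU(2)^N$, let $g_S$ be the rotation of $(\mathbb R^3)^{\otimes S}$ that conjugation by $g$ induces on Pauli coefficients.

\begin{lemma}\label{lem:spin}
Fix $H$ and a Hermitian $X$, and let $F(g)=\Tr[X\mathcal R_{gHg^\dagger}(O)]$ with $g$ Haar random in $SU(2)^N$. For $1\le|S|\le w$,
\begin{align}
 \Var_g[F]^{1/2}\ge c\,|x_S||o_S|\,\Gamma_S(H)-\sum_{S'\supsetneq S}|x_{S'}||o_{S'}| .
\end{align}
\end{lemma}

\begin{proof}
Let $R_{S'S''}$ be the real matrix with entries $\langle\sigma^{S'}_{\alpha'},\mathcal R_H\sigma^{S''}_{\alpha''}\rangle$. Its operator norm is at most one. From $\mathcal R_{gHg^\dagger}(O)=g\,\mathcal R_H(g^\dagger Og)\,g^\dagger$ we get
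\begin{align}
 F(g)=\sum_{S',S''}(g_{S'}^{-1}x_{S'})\cdot R_{S'S''}\,(g_{S''}^{-1}o_{S''}).
\end{align}
The term $(S',S'')$ is a matrix coefficient of the representation $g_{S'}\otimes g_{S''}$. This representation has spin $0$ on qubits in neither set, spin $1$ on qubits in exactly one set, and spins $0,1,2$ on qubits in both.

We project $F$ in $L^2(SU(2)^N)$ onto the Peter--Weyl component with spin $2$ on every qubit of $S$ and spin $0$ elsewhere. This component is orthogonal to the constants, so the norm of the projection is at most $\Var_g[F]^{1/2}$. Only terms with $S'=S''\supseteq S$ contribute. A term with $S'\supsetneq S$ contributes at most $|x_{S'}||o_{S'}|$ in norm.

It remains to bound the term $S'=S''=S$ from below. Let $s=|S|$. We view $x_S\otimes o_S$ and $R_{SS}$ as elements of $(\mathbb R^3\otimes\mathbb R^3)^{\otimes S}$. Let $\Pi$ project onto symmetric traceless matrices at each site. Its range is irreducible, also over $\mathbb C$, and has dimension $5^s$. By Schur orthogonality, the projected term has norm
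\begin{align}
 5^{-s/2}\,|\Pi(x_S\otimes o_S)|\,|\Pi R_{SS}| .
\end{align}
The tensor $\mathrm{diag}(-\frac12,-\frac12,1)^{\otimes S}$ lies in the range of $\Pi$ and has norm $(3/2)^{s/2}$. Its inner product with $R_{SS}$ is $\Gamma_S(H)$. Thus $|\Pi R_{SS}|\ge(2/3)^{s/2}|\Gamma_S(H)|$.

Finally, we claim that $|\Pi(x\otimes o)|\ge c|x||o|$. By compactness, it suffices to show that $\Pi(x\otimes o)\ne0$ for nonzero $x$ and $o$. Let $z(\zeta)=(1-\zeta^2,\,i(1+\zeta^2),\,2\zeta)$. Since $z\cdot z=0$, the matrix $z\otimes z$ is symmetric and traceless. The bilinear pairing of $\Pi(x\otimes o)$ with $\bigotimes_{i\in S}z(\zeta_i)\otimes z(\zeta_i)$ is therefore
\begin{align}
 \Bigl(x\cdot\bigotimes_{i\in S}z(\zeta_i)\Bigr)\Bigl(o\cdot\bigotimes_{i\in S}z(\zeta_i)\Bigr).
\end{align}
The components of $z$ are linearly independent polynomials. So both factors are nonzero polynomials in the $\zeta_i$, and their product is nonzero.
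\end{proof}

\subsection{Completing the proof}

We average $f_X$ over $H_1,\dots,H_{L-1}$, and over all times with the weights $\varphi$. The result is a function of $H=H_L$:
\begin{align}
 \bar f(H)=\Tr[X\,\Phi_1\cdots\Phi_{L-1}\mathcal R_H(O)].
\end{align}
Applying Jensen's inequality and Eq.~\eqref{eq:weight} to $f_X-\E_hf_X$ gives
\begin{align}
 \Var[\bar f]\le3^L\,\E_t\Var_h[f_X]. \label{eq:reduce}
\end{align}

Each $\Phi_l$ commutes with conjugation by single-qubit Pauli and Clifford gates. It therefore multiplies every string with support $S$ by the same number, $\E\langle Z_S,\mathcal R_{H_l}Z_S\rangle$. The quantity under this expectation is nonnegative by Eq.~\eqref{eq:mazur}. So Lemma~\ref{lem:memory} shows that the number is at least $N^{-\kappa_1}$ when $|S|\le w$. Consequently $\bar f(H)=\Tr[X'\mathcal R_H(O)]$ for a Hermitian $X'$ with
\begin{align}
 \mu':=\mu(X',O)\ge N^{-\kappa_1(L-1)}\mu(X,O). \label{eq:muprime}
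\end{align}

Choose $S$ with $1\le|S|\le w$ that maximizes $N^{(w+2)|S|}|x'_S||o_S|$. Then $|x'_S||o_S|\ge N^{-(w+2)w}\mu'$. There are at most $N^j$ supersets of $S$ with $j$ additional qubits, so
\begin{align}
 \sum_{S'\supsetneq S}|x'_{S'}||o_{S'}|\le|x'_S||o_S|\sum_{j\ge1}N^{-(w+1)j}\le2N^{-w-1}|x'_S||o_S| .
\end{align}
On $\mathcal E_S$ we have $\Gamma_S\ge(2dN)^{-w}/8$. For $N\ge N_0$, Lemma~\ref{lem:spin} applied to $X'$ then gives $\Var_g[\bar f(gHg^\dagger)]\ge N^{-\kappa_2}\mu'^2$ on this event. Since $gHg^\dagger$ has the same law as $H$,
\begin{align}
 \Var[\bar f]\ge\E_H\Var_g[\bar f(gHg^\dagger)]\ge\Pr[\mathcal E_S]\,N^{-\kappa_2}\mu'^2 .
\end{align}
Together with Eqs.~\eqref{eq:reduce} and~\eqref{eq:muprime}, this proves the second inequality of the theorem. The first is the law of total variance. \qed

\section{Proof of Theorem~\ref{thm:typical}}\label{app:typical}

In this appendix, constants may also depend on $L$.

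\subsection{Local expectation values survive}

Let $b^{(l)}\in\mathbb R^m$ list the expectation values of the $P_a$ after $l$ quenches. For a pure product state, $|b^{(0)}|^2=|\mathcal S|\ge N/k$. Energy conservation gives
\begin{align}
 e_l:=h_l\cdot b^{(l-1)}=h_l\cdot b^{(l)},\qquad\text{so}\qquad|b^{(l)}|\ge|e_l|/|h_l| .
\end{align}
Given the input and the earlier quenches, $e_l$ is a centered Gaussian of variance $|b^{(l-1)}|^2$. Each of the inequalities $|e_l|\ge\delta|b^{(l-1)}|$ and $|h_l|^2\le m/\delta$ thus fails with probability at most $\delta$. Except with probability $(2L-1)\delta$, we obtain $e_L^2\ge\delta^2(\delta^3/m)^{L-1}N/k$.

Write $b=b^{(L)}$ and $\lambda_i=1+4\sum_l\sum_{S\ni i}|h_{l,S}|^2$. Choose a qubit $i(S)$ in each $S\in\mathcal S$. Then
\begin{align}
 e_L^2\le\Xi\sum_S\lambda_{i(S)}|h_{L,S}|^2,\qquad\Xi:=\sum_S\frac{|b_S|^2}{\lambda_{i(S)}} .
\end{align}
The sum multiplying $\Xi$ has mean $\mathcal O(N)$. By Markov's inequality, except with total probability $2L\delta$,
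\begin{align}
 \Xi\ge c\,\delta^{3L}N^{1-L}. \label{eq:xi}
\end{align}

\subsection{From expectation values to gradients}

Let $z=(\psi_0,H_1,\dots,H_L)$ denote the parameters. Let $g\in SU(2)^N$ be Haar random and independent of $z$, and put $gz=(g\psi_0,gH_1g^\dagger,\dots,gH_Lg^\dagger)$. Then $gz$ has the same law as $z$ and the same $\lambda_i$. Its output state is that of $z$ rotated by $g$. Hence
\begin{align}
 F(g):=C(gz)=\sum_{S\in\mathcal S}o_S\cdot g_Sb_S .
\end{align}
Define
\begin{align}
 \mathcal Y_i(g)=\sum_{\alpha=x,y,z}\Bigl|\frac d{d\phi}F(e^{-i\phi\sigma^{\{i\}}_\alpha}g)\Big|_{\phi=0}\Bigr|^2 .
\end{align}
Along each of these curves, the input is rotated by $\sigma_\alpha^{\{i\}}$. Only the coupling blocks with $S\ni i$ move, at speed at most $2|h_{l,S}|$. We apply the chain rule and the Cauchy--Schwarz inequality. Each block occurs for at most $3k$ pairs $(i,\alpha)$, so
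\begin{align}
 \sum_i\mathcal Y_i(g)/\lambda_i\le3k\,|\nabla C(gz)|^2 . \label{eq:chain}
\end{align}
The terms of $F$ belong to inequivalent irreducible representations. The Casimir operator $\sum_\alpha\mathrm{ad}_{\sigma_\alpha}^2$ equals $8$ on a single-qubit Pauli operator. Schur orthogonality therefore gives $\E_g\mathcal Y_i=8\sum_{S\ni i}3^{-|S|}|o_S|^2|b_S|^2$, and
\begin{align}
 \sum_i\E_g\mathcal Y_i/\lambda_i\ge8\cdot3^{-k}\,\Xi . \label{eq:mean}
\end{align}

\subsection{Anticoncentration}

The Carbery--Wright inequality~\cite{cw} states that a nonzero polynomial $\mathcal P$ of degree at most $j$ in Gaussian variables satisfies $\Pr[|\mathcal P|\le\epsilon\,\E|\mathcal P|]\le K_0j\epsilon^{1/j}$, with $K_0$ universal.

The function $\mathcal Y_i$ depends on at most $kD$ factors of $g$. Represent each factor as the unit quaternion $v/|v|$, with $v$ a standard Gaussian vector in $\mathbb R^4$. Let $\varrho$ be the product of the corresponding $|v|^4$. Then $\varrho\mathcal Y_i$ is a nonnegative polynomial of degree at most $4kD$. The factor $\varrho$ is independent of $\mathcal Y_i$, and it is at most twice its mean with probability at least $1/2$. Hence
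\begin{align}
 \Pr_g[\mathcal Y_i<\epsilon\,\E_g\mathcal Y_i]\le2\Pr[\varrho\mathcal Y_i<2\epsilon\,\E(\varrho\mathcal Y_i)]\le\delta
 \qquad\text{for }\epsilon=c\,\delta^{4kD}.
\end{align}

Give qubit $i$ the weight $\E_g\mathcal Y_i/\lambda_i$. By Markov's inequality, the qubits with $\mathcal Y_i<\epsilon\,\E_g\mathcal Y_i$ carry more than half of the total weight with probability at most $2\delta$. Otherwise, $\sum_i\mathcal Y_i/\lambda_i\ge(\epsilon/2)\sum_i\E_g\mathcal Y_i/\lambda_i$. Combining this with Eqs.~\eqref{eq:xi}, \eqref{eq:chain} and~\eqref{eq:mean}, we get $|\nabla C|^2\ge c\,\delta^{3L+4kD}N^{1-L}$ except with probability $(2L+2)\delta$. Rescaling $\delta$ proves the theorem. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

There are at most $(4N)^w$ Pauli strings of weight at most $w$, and $|x_S|=1$ for a pure product state. So $\mu(\rho_0,O)\ge(4N)^{-w}$, and Theorem~\ref{thm:lower} gives the lower bound.

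For the upper bounds, the triangle inequality in $L^2$ lets us assume that $O$ is a single Pauli string. As for random circuits~\cite{hl}, we describe the second moment by a distribution on Pauli strings. Expand $U^\dagger OU=\sum_PR_PP$ and let $\mathsf p(P)=\E[R_P^2]$. This is a probability distribution. Conjugating all $H_l$ by a common Pauli string preserves the ensemble, which shows that $\E[R_PR_{P'}]=0$ for $P\ne P'$. Thus
\begin{align}
 \E[(U^\dagger OU)^{\otimes2}]=\sum_P\mathsf p(P)\,P\otimes P,\qquad
 \E[f_X^2]=\sum_P\mathsf p(P)\Tr[XP]^2 .
\end{align}

The operators $P\otimes P$ are orthonormal in the normalized Hilbert--Schmidt inner product. For Haar-random $U$, the distribution $\mathsf p$ is uniform on the $4^N-1$ nonidentity strings. By Proposition~\ref{prop:gap} with $s=2$, the moment operator of $L$ quenches is within $(1-\gamma)^L$ of $Q$. Therefore
\begin{align}
 \|\mathsf p\|_{\ell^2}\le\varepsilon:=(1-\gamma)^L+2^{1-N}.
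\end{align}

Let $A$ be the support of $O$, together with that of $G$ in the gradient case. Then $|A|\le w+k$, and $X=X_A\otimes\rho_{A^c}$ with $X_A$ of trace norm at most $2$ and $\rho_{A^c}$ a product state. Conjugating all $H_l$ by a single-qubit Clifford gate outside $A$ shows that $\mathsf p$ is invariant under cyclic permutations of $x,y,z$ at that qubit. The squares of the three components of a Bloch vector average to $1/3$. Writing $|P|$ for the weight of $P$, we obtain
\begin{align}
 \E[f_X^2]\le4\cdot3^{w+k}\sum_P\mathsf p(P)\,3^{-|P|}.
\end{align}

For $b\ge2$, interpolation between $\ell^1$ and $\ell^2$ gives $\|\mathsf p\|_{\ell^{b/(b-1)}}\le\varepsilon^{2/b}$. By H\"older's inequality,
\begin{align}
 \sum_P\mathsf p(P)\,3^{-|P|}\le\varepsilon^{2/b}\,(1+3^{1-b})^{N/b}.
\end{align}
With $b=1+\log_3N$, the last factor is at most $e$, which proves the first upper bound. With $b=2$, the right-hand side is $(4/3)^{N/2}\varepsilon$. This is at most $Ke^{-cN}$ once $L\ge KN$. \qed

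\section{Proof of Theorem~\ref{thm:hva}}\label{app:hva}

We compare two regions of parameter space. In the first, the target is almost conserved. In the second, a mixture of the target and $B$ is almost conserved, so exciting $B$ lowers the cost.

Let $\Theta=\sum_{i,j}\theta_{i,j}\le pq\tau$, $\nu_j=\sum_i\theta_{i,j}/\Theta$ and $H_\theta=\sum_j\nu_jH^{(j)}$. We write $\langle\cdot\rangle_r$ for expectation values in $W^r\ket{\psi_0}$. Small constants $b$, $\epsilon$ and $a$ will be chosen in that order.

\subsection{Approximate energy conservation}

The circuit $W$ is one period, of length $\Theta$, of a drive with $k$-body terms, local strength $J$ and time average $H_\theta$. By Eq.~(13) of Ref.~\cite{mks}, there are $a_0,K_0>0$ depending only on $k,J$ such that, for $\Theta\le a_0$,
\begin{align}
 \|W^{-r}H_\theta W^r-H_\theta\|\le K_0N\Theta\,(1+re^{-a_0/\Theta}).
\end{align}
There is also a bound that is uniform in $r$. The Dyson expansion gives $\|W-1+i\Theta H_\theta\|\le(\Theta JN)^2/2$. Since $W$ commutes with $W^r$,
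\begin{align}
 \|W^{-r}H_\theta W^r-H_\theta\|\le\Theta J^2N^2 .
\end{align}
Under either hypothesis of the theorem, a sufficiently small $a$ thus makes the left-hand side at most $\epsilon N$ for all $r\in I$.

For $0\le b<1$, let $\nu^{(b)}$ be the coefficient vector of $H_b=(1-b)H+bB$, and define
\begin{align}
 \Omega_b=\{\theta:\ \Theta\ge\tau/2,\ \|\nu-\nu^{(b)}\|_{\ell^1}\le\epsilon/J\}.
\end{align}
This set contains all points of the cube within $c(\epsilon)\tau$ of the point with $\theta_{1,j}=3\tau\nu_j^{(b)}/4$ and all other angles zero. Its probability is therefore at least some $p_\epsilon>0$ independent of $N$ and $\tau$.

On $\Omega_b$ we have $\|H_\theta-H_b\|\le\epsilon N$, so $\langle H_b\rangle_r$ differs from $\langle H_b\rangle_0$ by at most $3\epsilon N$. In terms of $\xi_r=(\langle B\rangle_r-E_0)/N\ge0$, this reads
\begin{align}
 |(1-b)(C_r-C_0)+b\,\xi_r|\le3\epsilon\qquad(\theta\in\Omega_b,\ r\in I). \label{eq:exchange}
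\end{align}

\subsection{The state cannot stay near the ground space of $B$}

Let $A=i[H,B]$. Commutators of a bounded number of generators have norm $\mathcal O(N)$. So there is $K_1=K_1(k,J)$ such that $\|A\|\le K_1N$, $\|[H^{(j)},A]\|\le K_1N$, and
\begin{align}
 \|W^\dagger AW-A\|\le K_1\Theta N,\qquad
 \|W^\dagger AW-A-i\Theta[H_\theta,A]\|\le K_1\Theta^2N .
\end{align}
On $\Omega_b$, the operator $i[H_\theta,A]$ differs from $i[H,A]=-[H,[H,B]]$ by at most $K_1(2b+\epsilon/J)N$. We choose $b>0$, $\epsilon$ and $a$ such that
\begin{align}
 K_1(2b+\epsilon/J+pqa)\le\delta_0/2,\qquad12\epsilon\le b\delta_0 .
\end{align}
By (C3), the increment $\langle A\rangle_{r+1}-\langle A\rangle_r$ is then at least $\delta_0\Theta N/2$ whenever $\xi_r\le\delta_0$. It is always at least $-K_1\Theta N$.

Fix $\theta\in\Omega_b$, and let $y$ be the fraction of $r\in I$ with $\xi_r>\delta_0$. The increments over $I$ sum to at most $2K_1N$. Hence
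\begin{align}
 (1-y)\frac{\delta_0}2-yK_1\le\frac{2K_1}{\Theta|I|}\le\frac{4K_1}K .
\end{align}
Taking $K=16K_1/\delta_0$ gives $y\ge y_0:=\delta_0/(2\delta_0+4K_1)$.

\subsection{Bounding the variance}

Equation~\eqref{eq:exchange} gives $C_r\ge C_0-3\epsilon$ on $\Omega_0$. On $\Omega_b$, it gives $C_r\le C_0-b\delta_0+3\epsilon$ whenever $\xi_r>\delta_0$. These values differ by at least $b\delta_0/2$. For independent copies $\theta,\theta'$, we have $\Var[C_r]=\frac12\E[(C_r(\theta)-C_r(\theta'))^2]$. Restricting to $\theta\in\Omega_0$ and $\theta'\in\Omega_b$, and averaging over $r$, we obtain
\begin{align}
 \frac1{|I|}\sum_{r\in I}\Var_\theta[C_r]\ge\frac18\,p_\epsilon^2\,y_0\,b^2\delta_0^2 .
\end{align}
The gradient bound follows from the Poincar\'e inequality on the cube, $\Var_\theta[C_r]\le(\tau/\pi)^2\,\E_\theta|\nabla_\theta C_r|^2$. \qed

\end{document}
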